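# Implementing Any Large Finite State Machine with a Locally Recurrent Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network is locally recurrent if its only feedback runs from each neuron to itself through a tapped delay line. Giles, Horne and Lin (1994) asked whether such networks are confined to a subclass of the finite state machines. Later work found machines that they cannot implement with one tap per neuron, or with hard limiters. We show that a second tap removes the limitation for sigmoid neurons. For every $k\ge2$, every machine with $N$ states is implemented by a locally recurrent network with at most $k$ taps per neuron, $O(N\log^3N)$ connections and $O(1+(\log N)/k)$ bits of precision. The network reads one symbol per step, answers without delay, and remains correct forever under bounded adversarial noise. The number of bits is optimal up to a constant factor for every $k$. At this precision the size is optimal up to the factor $\log^3N$, even among fully recurrent networks. With two taps, the state is carried by a single neuron whose feedback weights do not depend on the machine.

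## 1 Introduction

### 1.1 Background

Giles, Horne and Lin (1994) matched two restricted network topologies with two classes of finite state machines (FSMs). Delay lines on the input correspond to definite machines, and delay lines on the input and output correspond to finite memory machines. They closed by asking for the corresponding class for the locally recurrent networks surveyed by Tsoi and Back (1994), and how the nonlinearity affects the answer.

The answers so far have been negative. Recurrent cascade correlation (Fahlman, 1991) gives each neuron one self-connection. With sigmoids or hard limiters it cannot count modulo three (Giles et al., 1995), and Kremer (1996) found further obstructions. Frasconi and Gori (1996) proved limitations for local feedback networks of threshold units. Ring (1998) showed that no finite-valued transfer function makes recurrent cascade correlation universal. More recently, Knorozova and Ronca (2024) proved that the regular languages recognized by cascades of tanh neurons with one positive self-weight are the star-free languages. They noted that all regular languages would be reached if neurons implementing the finite simple groups could be found. They gave a multiplicative neuron for the group of order two.

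These results do not cover sigmoid neurons with several feedback taps, a standard form of local output feedback (Frasconi et al., 1992; Tsoi and Back, 1994). We settle this case.

### 1.2 The Cost of Local Recurrence

Fully recurrent networks implement all FSMs stably (Omlin and Giles, 1996), and their size has been studied closely (Alon et al., 1991; Horne and Hush, 1996). For large machines, universality is only useful if its cost is moderate. We therefore determine how many taps, bits and connections local recurrence requires.

| Resource, for $N$ states | Sufficient | Necessary in the worst case |
|---|---|---|
| Taps per neuron | $2$ | $2$ (Giles et al., 1995) |
| Bits of precision with $k$ taps | $O(1+(\log N)/k)$ | $\Omega(1+(\log N)/k)$ |
| Size at this precision | $O(N\log^3N)$ | $\Omega(N)$, even with full recurrence |

Table 1: Summary of the bounds. For each $k\ge2$, one network attains both the precision and the size.

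It is known that a neuron with a long delay line can emulate a network by time multiplexing (Stelzer et al., 2021; Magen et al., 2026). Siegelmann et al. (1997) used a similar idea for networks with output feedback. In those constructions the delay line grows with the emulated system, and one step of that system takes many steps to emulate. Here two taps suffice for machines of every size, and there is no slowdown.

## 2 Finite State Machines

**Definition 1** An *FSM* has a finite state set $Q$, an initial state $q_0$, a transition function $\delta:Q\times\{0,1\}\to Q$ and an output function $\lambda:Q\times\{0,1\}\to\{0,1\}$. On the input $u(1),u(2),\ldots$ it starts at $q(0)=q_0$, passes through the states $q(t)=\delta(q(t-1),u(t))$, and emits $y(t)=\lambda(q(t-1),u(t))$. □

We write $[N]=\{0,\ldots,N-1\}$. The *table* of a map $g:[N]\to[N]$ is the list of its values in binary. Every input string induces a map from $Q$ to $Q$. The *counter modulo $N$* emits 1 exactly when the number of ones read so far is divisible by $N$.

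## 3 Locally Recurrent Neural Networks

**Definition 2** A *locally recurrent network* (LRN) of *order* $k$ is a finite list of neurons $x_1,x_2,\ldots$ satisfying

$$x_i(t)=\sigma\Big(\theta_i+\sum_{0\le j<i}w_{ij}x_j(t)+\sum_{l=1}^k a_{il}x_i(t-l)\Big)+\zeta_i(t),$$

where $x_0(t)=u(t)$ and $\zeta_i(t)$ is an error. Initial values are part of the network. The output is 1 if the last neuron exceeds a fixed threshold, and 0 otherwise. The *size* is the total number of neurons, nonzero weights and delay elements in use. □

There are no products of signals, no delays between different neurons, and no external clock. We measure precision by tolerance to bounded noise, in the spirit of Casey (1996) and Maass and Orponen (1998).

**Definition 3** A network *implements an FSM with precision $b\ge1$* if its parameters have magnitude at most $2^b$ and the following holds. For every input sequence and all errors with $|\zeta_i(t)|\le2^{-b}$, every neuron stays in $[-2^b,2^b]$, and the output equals $y(t)$ at every time $t\ge1$. □

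**Definition 4** A function $\sigma$ is *admissible* if it is nondecreasing and Lipschitz, it approaches a finite limit at rate $O(z^{-2})$ as $z\to-\infty$, and it is three times continuously differentiable near some point where $\sigma'$ and $\sigma''$ are both nonzero. □

The logistic function, tanh and softplus are admissible. Constants in $O(\cdot)$ depend only on $\sigma$.

## 4 Implementing Finite State Machines

### 4.1 Large FSMs with Few Taps

**Theorem 1** Let $\sigma$ be admissible, and let $N\ge2$ and $k\ge2$. Every FSM with $N$ states is implemented by an LRN of order at most $k$, size $O(N\log^3N)$ and precision $O(1+(\log N)/k)$. For $k=2$ the same holds for the rectifier $\sigma(z)=\max(0,z)$. □

The next theorem shows how little can be improved. Part (a) is the result of Giles et al. (1995) in our setting, and part (b) is a quantitative form of the argument of Ring (1998).

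**Theorem 2** Let $\sigma$ be nondecreasing and Lipschitz.

(a) No LRN of order one implements the counter modulo 3.

(b) If $N$ is prime and an LRN of order $k$ implements the counter modulo $N$ with precision $b$, then $k(2b+2)\ge\log_2N$.

(c) For every $N$, some FSM with $N$ states requires size $\Omega(N)$ at precision $O(\log N)$. This remains true if delayed connections are allowed between all pairs of neurons. □

Both theorems are proved in the Appendix.

### 4.2 Specific Network Architecture

For $k=2$ the state is kept as one of $N$ closely spaced levels of a single neuron, the *register*. With the logistic function the register can be taken to be

$$r(t)=\sigma\big(8r(t-1)-8r(t-2)+c(t)\big)$$

for every machine. The *control* $c(t)$ comes from earlier neurons.

The main difficulty is that no neuron that can see the register can also influence it. One control sequence must therefore send every possible level to its correct successor, and must also remove the accumulated noise. We achieve this by the *Sweep Method*. The levels are shifted one at a time past a fixed position. A value at that position is contracted sharply and thrown to its destination, while all other values are almost undisturbed. After $N$ stages, an arbitrary map of the levels has been applied, and every level has been cleaned once.

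A sweep takes polynomially many steps, and input keeps arriving in the meantime. We divide time into frames as long as a sweep. A circuit preceding the register computes the map induced by each frame, and the register applies it during the next frame. A circuit following the register brings its outdated state up to the present.

For larger $k$, one neuron interleaves $\Theta(\min(k,\log N))$ registers in time. Each holds one digit of the state, which lowers the precision required.

### 4.3 Discussion

Several ingredients are borrowed. Obtaining a square from the Taylor expansion of an activation is standard (see Kidger and Lyons, 2020). The second tap acts like the skip connection in the one-neuron residual layers of Lin and Jegelka (2018). Silencing a neuron by a large negative argument is also used by Magen et al. (2026). Composing transition maps along a binary tree is due to Ladner and Fischer (1980). The new elements are the sweep, which needs only polynomial accuracy, and the coupling of interleaved registers that makes the precision optimal for every order.

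The theorems also show the role of the nonlinearity. A hard limiter has two values, and the proof of Theorem 2(b) then gives $k\ge\log_2N$ even without noise. No fixed order is universal for hard limiters. A sigmoid can exchange taps for precision, all the way down to two taps.

## 5 Conclusions

Locally recurrent sigmoid networks with two or more taps implement all FSMs, in real time and with a nearly optimal number of connections. Locality imposes one essential requirement: in the worst case, the number of taps times the number of bits must be of order $\log N$.

These results concern representation, and do not show that gradient descent finds the networks. The constant in the precision bound is large, and the feedforward part has a number of layers that grows with $N$. We also count connections rather than neurons. Fully recurrent threshold networks need only $O(\sqrt N)$ neurons (Horne and Hush, 1996), and we do not know whether LRNs of logarithmic precision can match this.

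## Appendix: The Sweep Method

We first build the register, then the logic around it, and then prove the theorems. Throughout, $B$ is a power of two that exceeds a sufficiently large constant $B_0$. A *round* is a block of six steps.

By affine changes of the argument and value of $\sigma$, we may assume that

$$\sigma(z)=O(z^{-2})\quad(z\to-\infty),\qquad \sigma(z)=1+z+\kappa z^2+O(|z|^3)\quad(z\to0),\qquad\kappa\ne0 .$$

These changes are absorbed into the weights and biases. Our neurons will have fan-in $O(B)$, so a precision of $O(\log B)$ is preserved.

### Arithmetic with One Neuron

The register is the neuron

$$r(t)=\sigma\big(r(t-1)-r(t-2)+c(t)\big)+\zeta(t),\qquad|\zeta(t)|\le\nu. \tag{1}$$

For now we choose the control freely, but without knowledge of $r$. The register will always stay in $[-3,3]$.

**Lemma 1** There is a constant $\Lambda>1$ with the following property. Suppose that $r(0)=\beta+e$, where $\beta$ is known and $|e|$ and $\nu$ are sufficiently small. One round of controls, independent of $e$, can produce either of

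$$r(6)=1+\gamma e+O(e^2+\nu),\qquad r(6)=1+\kappa e^2+O(|e|^3+\nu),$$

where the gain $\gamma$ is any chosen number with $1\le|\gamma|\le\Lambda$. □

**Proof:** We use blocks of two, three and four steps. Each begins with $c(1)=-1/\nu$, so that $r(1)=O(\nu)$. Let $p$ be near 0.

In a block of two steps, take $c(2)=\beta+p$. Then

$$r(2)=\sigma(p)-\sigma'(p)e+O(e^2+\nu).$$

In the longer blocks take $c(2)=\beta$, so that $r(2)=1+e'$ with $e'=-e+O(e^2+\nu)$. For a block of three steps, $c(3)=p-1$ gives

$$r(3)=\sigma(p)-\sigma'(p)e+O(e^2+\nu).$$

For a block of four steps, $c(3)=-1$ gives $r(3)=1+e'+\kappa e'^2+O(|e'|^3+\nu)$. Now take $c(4)=0$. The linear terms cancel in $r(3)-r(2)$, and so

$$r(4)=1+\kappa e^2+O(|e|^3+\nu).$$

Each block ends at a known value plus a small deviation, so blocks can be concatenated. Use $p=0$ in all but the first. Block lengths $3+3$ give gain $\sigma'(p)$, and $2+2+2$ give gain $-\sigma'(p)$. Lengths $2+4$ with $p=0$ give the square. Since $\sigma''(0)\ne0$, the values $\sigma'(p)$ cover an interval around 1.

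Q.E.D.

Let $K$ be a large integer, and set

$$\varepsilon=K^{-30},\qquad\nu=K^{-70}.$$

An *instruction* is a polynomial of degree at most two whose coefficients have magnitude at most $K$.

**Lemma 2** For each instruction $f$ there is a number $\beta_f$, with $|\beta_f-1|\le\varepsilon K^6$, such that the following holds. If $r=\beta+\varepsilon x$ with $\beta$ known and $|x|\le K$, then $K$ rounds of controls produce $r=\beta_f+\varepsilon x'$ with $|x'-f(x)|\le1/K$. The controls depend only on $f$ and $\beta$, and the last $K-2$ rounds are identical. □

**Proof:** If the quadratic coefficient $\alpha$ has magnitude below $K^{-4}$, replace it by $K^{-4}$. This changes $f(x)$ by at most $2K^{-2}$. Now write $f(x)=\alpha(x+d)^2+\mu$, where $|x+d|\le K^5$ and $|\mu|\le K^6$.

Apply a squaring round, measuring the deviation from $\beta-\varepsilon d$. The resulting deviation from 1 is

$$e_1=\kappa\varepsilon^2(x+d)^2+O(K^{-70}).$$

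Put $\Gamma=\alpha/(\kappa\varepsilon)$, so that $1\le|\Gamma|\le K^{32}$. Then

$$\Gamma e_1=\varepsilon\alpha(x+d)^2+O(\varepsilon K^{-8}),\qquad|\Gamma e_1|\le2K^{-19}.$$

Apply one round of gain $\operatorname{sign}\Gamma$, followed by $K-2$ rounds of gain $|\Gamma|^{1/(K-2)}$. This gain is at most $\Lambda$ for large $K$.

Each round sends $e$ to $\gamma e(1+O(|e|))+O(\nu)$. By induction, all deviations are at most $4K^{-19}$, the relative errors multiply to $1+O(K^{-18})$, and the additive errors contribute $O(K|\Gamma|\nu)=O(K^{-37})$. The final deviation is therefore $\varepsilon\alpha(x+d)^2+O(\varepsilon K^{-7})$. Take $\beta_f=1-\varepsilon\mu$.

Q.E.D.

Instructions act on a single variable, with no scratch space. They nevertheless suffice for taking reciprocals.

**Lemma 3** Let $R\ge2$, $n\ge62R^5$ and $x\in[1/R,R]$. Apply $v\mapsto v-1$ to $x$, then $v\mapsto v-v^2/n$ a total of $n$ times, and then $v\mapsto1-v$. Suppose that each application has error at most $n^{-2}$. Then all values have magnitude at most $2R$, and the result is within $62R^5/n$ of $1/x$. □

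**Proof:** This is Euler's method for $v'=-v^2$ with $v(0)=x-1$. The solution is

$$v(\tau)=\frac{x-1}{1+\tau(x-1)},$$

so $1-v(1)=1/x$. On $[0,1]$ the function $|v|$ is monotone, is at most $R$, and has integral $|\ln x|\le\ln R$. Also $|v''|\le2R^3$.

Let $E_j$ be the absolute error after $j$ Euler steps. As long as $E_j\le1$,

$$E_{j+1}\le\Big(1+\frac{2|v(j/n)|+1}{n}\Big)E_j+\frac{2R^3}{n^2}.$$

The product of all the factors is at most $\exp(2\ln R+2R/n+1)\le\exp(3)R^2$. By induction,

$$E_j\le\exp(3)R^2\big(n^{-2}+2R^3/n\big)\le61R^5/n\le1 .$$

The last instruction adds at most $n^{-2}$.

Q.E.D.

### Applying an Arbitrary Map

Put $\rho=B^{-6}$, and let $\beta$ now denote the number $\beta_f$ of the identity instruction. The register *holds* $j\in[B]$ if $r=\beta+\varepsilon x$ with $|x-j|\le\rho$. We call $|x-j|$ its *error*.

**Lemma 4** There are powers of two $K$ and $S$, with $B^7\le K\le B^{O(1)}$ and $S\le K^2$, such that the following holds. For every $g:[B]\to[B]$ there is a control sequence of $S$ rounds, called a *sweep*, that takes a register holding any $j$ to one holding $g(j)$ with error at most $\rho/4$.

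All sweeps together use $O(B)$ control values. A Boolean circuit of size $O(B\log B)$ selects the current one, given the table of $g$, the round number in binary, and the position in the round. □

**Proof:** *One stage.* Put $\eta=B^{-4}$. For $D\in\{1,\ldots,2B\}$ define

$$H(x)=\frac{x^2}{x+\eta}=x-\eta+\frac{\eta^2}{x+\eta},\qquad G_D(x)=x+3\eta+\frac{\eta^2}{x+\eta^2/(D-3\eta)},$$

and let $\Phi_D(x)=G_D(H(H(H(x))))-1$. We claim that

$$\Phi_D(x)=\begin{cases}D-1+O(B^{-8}),&|x|\le2\rho,\\ x-1+O(B^{-8}),&1/2\le x\le3B.\end{cases} \tag{2}$$

In the second case, each application of $H$ subtracts $\eta+O(\eta^2)$, and $G_D$ adds $3\eta+O(\eta^2)$.

In the first case we use $0\le H(x)\le2x^2/\eta$, valid for $|x|\le\eta/2$. The three iterates of $H$ are nonnegative, and are $O(B^{-8})$, $O(B^{-12})$ and $O(B^{-20})$ in turn. Now $G_D(0)=D$, and $|G_D'|\le1+D^2/\eta^2=O(B^{10})$ on $[0,\infty)$. This proves (2).

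*Executing a stage.* Let $J(w)=w+1/w$. Both $H$ and $G_D$ have the form $\eta J((x+a)/\eta)+a'$, with $a=\eta$ and $a=\eta^2/(D-3\eta)$ respectively. For $x$ as in (2), all four arguments of $J$ lie in $[B^{-5}/2,\,4B^5]$. Moreover,

$$J(w)=\frac1{z-z^2}-2,\qquad z=\frac1{1+w}.$$

Thus $\Phi_D$ is a composition of eight reciprocals, four maps $z\mapsto z-z^2$, and a bounded number of affine maps with coefficients $O(B^4)$. With $R=B^6$, the exact arguments of the reciprocals lie in $[2/R,R/2]$. Every map in the composition is $R^2$-Lipschitz within distance $1/R$ of its exact argument.

Compute the reciprocals by Lemma 3, and execute the instructions by Lemma 2 with $K=n^2$. Append identity instructions to bring their number to exactly $16n$. Since the composition has bounded length, the total error is at most $R^{O(1)}/n$. Choose $n=B^C$, with $C$ a sufficiently large integer constant. Then all intermediate errors are below $B^{-8}$, and the hypotheses of both lemmas hold throughout. Hence (2) also holds for the computed stage. A stage begins and ends with the representation $r=\beta+\varepsilon x$.

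*The sweep.* For $i=0,\ldots,B-1$, run the stage with $D=B+g(i)-i$. Suppose that the register initially holds $j$.

- Before stage $i\le j$, the value $x$ is within $\rho+O(B^{-7})\le2\rho$ of $j-i$.
- Stage $j$ falls under the first case of (2), and produces $B+g(j)-j-1+O(B^{-8})$. The initial error has been discarded.
- Before stage $i>j$, the value is $B+g(j)-i+O(B^{-7})$. This lies in $[1/2,3B]$, so the second case applies.

The final value is $g(j)+O(B^{-7})$, which is within $\rho/4$ of $g(j)$. The number of rounds is $S=16nKB\le K^2$.

*The controls.* A stage consists of $O(1)$ runs of identical instructions, and the run lengths do not depend on $D$. By Lemma 2, the control is determined by $D$ and the following data, which take $O(1)$ values:

- the runs containing the current and the previous instruction;
- whether the round is the first, the second or a later one in its instruction;
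- the position in the round.

Hence there are $O(B)$ control values. The binary round number lists $i$, the instruction number and the round within the instruction. A multiplexer of size $O(B\log B)$ fetches $g(i)$. An adder, $O(1)$ comparisons and a decoder complete the selection.

Q.E.D.

### Logic, Delays and a Clock

Put $\omega=\nu^3$. From now on, every neuron has error at most $\omega^{24}$. A *bit* is a signal that is always within $\omega^5$ of 0 or within $\omega$ of 1.

**Lemma 5** The following can be built from neurons of order at most two, with bounded fan-in and parameters of magnitude $\omega^{-O(1)}$.

(i) Any Boolean circuit of bounded fan-in, with size proportional to its number of gates.

(ii) A unit delay for a bit, with a prescribed initial value and size $O(1)$.

(iii) A *cell* of size $O(1)$, which displays a stored bit throughout each round. As commanded by earlier neurons, at the end of the round this bit is kept, flipped, or replaced by the value that another bit has at that step.

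(iv) A clock of size $O(h)$, which gives the position in the round and the $h$ lowest binary digits of the round number, counted from zero. □

**Proof:** (i) Feed at most three bits $z_j$ to the neuron $\sigma(-\omega^{-3}\sum_jz_j)$. If all are low, the output is $1+O(\omega^2)$. Otherwise the argument is below $-\omega^{-3}/2$, and the output is $O(\omega^6)$. This is a NOR gate whose output is a bit with room to spare. By induction on time, its inputs may include its own two previous outputs.

(ii) Let $z$ be the network input or the output of a gate, and put $a=\omega^6$. Use the neuron

$$x(t)=\sigma\big(a^2z(t)+a(x(t-1)-1)\big),$$

and write $\xi=(x-1)/a^2$. By induction, $|\xi|\le2$ and $\xi(t)=z(t)+a\xi(t-1)+O(a^2)$, including the neuron's error. Hence

$$\frac{\xi(t)-z(t)}a=z(t-1)+O(a),$$

where $\xi(0)$ plays the role of $z(0)$. The left side is a bit. It is an affine function of $x(t)$ and $z(t)$, so a gate can read it. Two negations turn it into a gate output.

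(iii) Use the gate $z(t)=\mathrm{NOR}(z(t-1),z(t-2),w(t))$. It stores $v$ if its last two outputs in a round are $0,v$. Direct evaluation gives Table 2. Six delays and a multiplexer display the stored bit during the next round. The position in the round is supplied by the gates $\mathrm{NOR}(z(t-1))$ and $\mathrm{NOR}(z(t-1),z(t-2))$, each fed only by itself. These have periods two and three.

| Command | $w$ during the round | Outputs from stored 0 | Outputs from stored 1 |
|---|---|---|---|
| keep | 000000 | 100100 | 001001 |
| flip | 101010 | 010001 | 000100 |
| write $v$ | $11111\bar v$ | $00000v$ | $00000v$ |

Table 2: The operations of a cell.

(iv) Use $h$ cells, initially zero. Flip cell $j$ in those rounds in which cells $0,\ldots,j-1$ all display 1. Each cell depends only on earlier ones.

Q.E.D.

### Storing the State

The components of Lemma 5 may only be connected without cycles. We next build the one component that applies an arbitrary map to its own contents.

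**Definition 5** Let $N$ be a power of two and $T=6\cdot2^h$. For $f\ge0$, *frame* $f$ consists of the times $fT+1,\ldots,(f+1)T$. A *store* is a locally recurrent subnetwork that receives, throughout frame $f$, the table of a map $g_f:[N]\to[N]$. Throughout that frame it displays the bits of $s_f$, where $s_0$ is prescribed and $s_{f+1}=g_f(s_f)$. □

**Lemma 6** For every power of two $N\ge B_0$ there is a store of order two, size $O(N\log N)$ and precision $O(\log N)$, with $h=O(\log N)$. □

**Proof:** Take $B=N$ and $T=6S$. The register initially holds $s_0$, and performs the sweep for $g_f$ during frame $f$.

The clock and the circuit of Lemma 4 produce one bit for each control value. Exactly one of these is high at a time. Connect each to the register with its control value as the weight. These weights have magnitude at most $1/\nu$, so the error in $c(t)$ is $O(B\omega/\nu)=O(B\nu^2)$. Since $\sigma$ is Lipschitz, (1) holds.

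To read the register, write $x=(r-\beta)/\varepsilon$, and let $w$ be a bit that is low exactly at the last step of a frame. For each $i\in[B]$ add the two neurons

$$z_i=\sigma\big(\omega^{-3}(i+\tfrac12-x)-\omega^{-4}w\big),\qquad z_i'=\sigma(-\omega^{-3}z_i).$$

If $w$ is low and the register holds some $j\le i$, then $z_i\ge1/2$ and $z_i'=O(\omega^6)$. If $w$ is low and it holds some $j>i$, then $z_i=O(\omega^6)$ and $z_i'=1+O(\omega^3)$. The latter estimates also hold when $w$ is high, because $|x|\le5/\varepsilon$.

Thus each $z_i'$ is always a bit. At the end of a frame, a circuit of size $O(B\log B)$ recovers $j$ from these bits and writes it into cells. All parameters and activations, and the reciprocal of the error tolerance, are $B^{O(1)}$.

Q.E.D.

**Lemma 7** For every $k\ge2$ and every sufficiently large power of two $N$, there is a store of order at most $k$, size $O(N\log N)$ and precision $O(1+(\log N)/k)$, with $h=O(\log N)$. □

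**Proof:** For $k<32$ use Lemma 6. Otherwise let $m$ be the largest power of two not exceeding $\min(k/4,\log_2N)$, so that $m\ge8$. Put

$$A=2^{\lceil(\log_2N)/m\rceil},\qquad E=4A,\qquad B=\max(E^2,B_0),$$

taking $B_0$ to be a power of two. Then $\log B=O(1+(\log N)/k)$ and $B^3=O(N)$.

*Interleaving.* Use the single neuron

$$r(t)=\sigma\big(r(t-1)+r(t-2m)-r(t-4m)+c(t)\big).$$

For $\ell\in[m]$, regard time $2m(s-1)+2\ell+2$ as step $s$ of register $\ell$. We call the odd times *valves*. A valve is *closed* by the control $-1/\nu$, which makes its output $O(\nu^2)$. While the valves are closed, each of the $m$ registers obeys (1) in its own time. Rounds in the next two paragraphs are measured in that time. Let $j_\ell$ be the integer held by register $\ell$, with indices taken modulo $m$.

*Addition.* Let all registers run $S$ rounds of gain one, each formed from two blocks of three steps with $p=0$. Their deviations from 1 are $O(\varepsilon K^6)$, so each round changes them by $O(K^{-48})$. At both steps 5 and 6 of such a round, a register shows the value it had before the round, to this accuracy.

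In the first round, open the valve just before step 6 of register $\ell$, by giving it the control $-\beta$. The valve reads step 6 of register $\ell-1$, or step 5 of register $m-1$ if $\ell=0$. Its other two taps read closed valves. If the value read is $\beta+\varepsilon x$, the valve emits $1+\varepsilon x+O(K^{-48})$. Lower the control of register $\ell$ at step 6 by one. The effect is to add $\varepsilon x+O(K^{-48})$ to that register.

Over all $S\le K^2$ rounds, the drift is $O(\varepsilon K^{-16})$. Suppose that all registers began with error at most $\rho/4$. Then register $\ell$ now holds $j_\ell+j_{\ell-1}$, provided this sum is below $B$, and the others hold their old values.

*Moves.* Suppose that all registers hold elements of $[E]$, and let $F:[E]^2\to[E]$ be arbitrary. A *move* replaces $j_\ell$ by $F(j_{\ell-1},j_\ell)$, using four periods of $S$ rounds:

1. A sweep multiplies $j_\ell$ by $E$.
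2. An addition produces $Ej_\ell+j_{\ell-1}<B$.
3. A sweep maps this number to $F(j_{\ell-1},j_\ell)$.
4. An identity sweep makes the number of periods a power of two.

The other registers perform identity sweeps in periods 1, 3 and 4. Every register has error at most $\rho/4$ after each sweep, so moves can be repeated indefinitely.

*Applying a map.* Write states with $m$ digits in base $A$. Register $\ell$ holds digit $\ell$ of the state, a flag bit and a mark bit. To apply $g$, make two passes of moves over $\ell=0,\ldots,m-1$ for each $i\in[N]$ in turn.

- In the first pass, register $\ell$ begins by clearing its mark if $i=0$. It sets its flag to 1 if it is unmarked, its digit equals digit $\ell$ of $i$, and either $\ell=0$ or flag $\ell-1$ is 1. Otherwise it sets its flag to 0.
- In the second pass, register $\ell$ copies flag $\ell-1$. If that flag is 1, it replaces its digit by digit $\ell$ of $g(i)$ and sets its mark.

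After the first pass, flag $m-1$ says whether the state equals $i$ and has not yet been updated. The second pass carries this flag to every register. Hence $g$ is applied exactly once.

*Resources.* The $2mN$ moves fill a frame of length $T=2mN\cdot4S\cdot6\cdot2m$. This has the form $6\cdot2^h$ with $h=O(\log N)$.

A circuit of size $h^{O(1)}$ converts the clock into the current position in this schedule, and one of size $O(N\log N)$ fetches $g(i)$. The table for the current sweep depends only on one digit of $i$, one digit of $g(i)$ and $O(1)$ further bits. It is therefore computed in size $O(A^2B\log B)=O(B^3)$.

There are still only $O(B)$ control values, which we supply as in Lemma 6. We also read the registers as in Lemma 6, with $w$ low at the last $m$ even times of the frame. Using $(\log N)^{O(1)}$ delays, we bring the decoded digits to the last step of the frame and write them into cells. The order is $4m\le k$, and the precision is $O(\log B)$.

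Q.E.D.

### A Proof that LRNs Implement All FSMs

**Proof of Theorem 1:** Add unreachable states so that $Q=[N]$, with $N$ a sufficiently large power of two. Take the store of Lemma 7, with frame length $6\cdot2^h$.

*Composing tables.* The table of $g'\circ g$ can be computed from those of $g$ and $g'$ with $O(N\log^2N)$ gates, by a standard use of sorting. For each $i$, form a source record with key $i$ and content $g'(i)$, and a request record with key $g(i)$ and address $i$. Sort by key, with sources first among equal keys. Copy the content of each source along the requests that follow it. Then sort the requests to the front, in order of address. Sorting networks with $O(N\log N)$ comparators exist (Ajtai et al., 1983), and each comparator costs $O(\log N)$ gates.

*Collecting the input.* For $0\le j\le h$, divide time into consecutive *$j$-blocks* of length $6\cdot2^j$. Let $P_j(t)$ be the map induced by the inputs from the start of the current $j$-block through time $t$. Let $L_j(t)$ be the map induced by the whole previous $j$-block, or the identity during the first one.

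Each bit of the table of $P_0(t)$ depends only on the position in the round and the last six inputs. The table of $L_j$ is kept in cells, which copy $P_j$ at the last step of each $j$-block. Finally,

$$P_{j+1}(t)=\begin{cases}P_j(t)&\text{in the first half of a }(j+1)\text{-block},\\ P_j(t)\circ L_j(t)&\text{in the second half}.\end{cases}$$

The clock distinguishes the two cases. Level $j+1$ depends only on level $j$ and the clock, so there are no cycles between components. The total size is $O(hN\log^2N)=O(N\log^3N)$.

*Producing the output.* The $h$-blocks are the frames. Give the store $s_0=q_0$, and let $g_f$ be the value of $L_h$ during frame $f$. Since $g_0$ is the identity, induction gives $g_f(s_f)=q(fT)$ for all $f\ge0$. Therefore, at every time $t$ in frame $f$,

$$q(t)=P_h(t)\big(L_h(t)(s_f)\big).$$

Two table lookups compute this state. Unit delays give $q(t-1)$, and one more lookup gives $\lambda(q(t-1),u(t))$ at time $t$. This adds size $O(N\log N)$. All components outside the store use the same $\omega$ as the store, so the precision is unchanged. This proves the theorem for admissible $\sigma$.

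*The rectifier.* Lemma 5 and the reading circuit of Lemma 6 do not use $\kappa\ne0$, so they apply to $\max(0,1+z)$. For $k=2$ it remains only to replace Lemma 4. Write $z_+=\max(0,z)$ and $Z=4B$, and use the register

$$r(t)=\big(-Zr(t-1)-r(t-2)+c(t)\big)_+,$$

with $\beta=0$, $\varepsilon=1$, $\rho=1/8$ and $\nu=B^{-5}$. A stage has twelve steps. Steps 1, 3, 7, 9 and 11 have control $-1/\nu$ and output 0. Starting from $r=x$, the other steps are given by Table 3.

| Step | Control | Output without errors |
|---|---|---|
| 2 | $Z$ | $Z-x$ |
| 4 | $Z-\frac12$ | $v=(x-\frac12)_+$ |
| 5 | $(D-\frac12)/Z$ | $w=\big((D-\frac12)/Z-Zv\big)_+$ |
| 6 | $Z$ | $Z-v-Zw$ |
| 8 | $Z$ | $v+Zw$ |
| 10 | $Z$ | $Z-v-Zw$ |
| 12 | $Z-\frac12$ | $(v+Zw-\frac12)_+$ |

Table 3: One stage of a sweep with a rectifier.

If $|x|\le1/4$, then $v=0$ and the result is $D-1$. If $3/4\le x\le2B$, then $w=0$ and the result is $(x-1)_+$. Errors of size $\nu$ change the result by $O(B^3\nu)$. Run the $B$ stages with $D=B+g(i)-i$, as before. They apply $g$ in $2B$ rounds, with final error $O(1/B)\le\rho/4$, using $O(B)$ control values. The register stays $O(B)$ in magnitude, which suffices for the reading circuit. Lemma 6 and the construction above now apply.

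Q.E.D.

### The Necessary Order, Precision and Size

**Proof of Theorem 2:** For (a) and (b), apply the constant input 1. Choose the errors to round each output down to a multiple of $2^{-b}$. Each neuron then takes at most $V=2^{2b+2}$ values.

(a) Suppose that all neurons before $x_i$ eventually have period dividing two. Each update of $x_i$ is monotone in its previous value, in a direction fixed by the sign of $a_{i1}$. The two-step update is therefore eventually a fixed nondecreasing map. Its orbit is monotone and takes finitely many values, so it is eventually constant. By induction, the output eventually has period dividing two. The output of the counter has least period three.

(b) Suppose that all neurons before $x_i$ eventually have a common period $P$. Sampled every $P$ steps, the last $k$ outputs of $x_i$ eventually evolve under a fixed map on at most $V^k$ tuples. The first $i$ neurons thus eventually have a common period $PP'$ with $P'\le V^k$. By induction, the output has an eventual period whose prime factors are all at most $V^k$. This period is divisible by the prime $N$, so $N\le V^k$.

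(c) Consider a network of size $s$ that implements an FSM with precision $b$. Round its weights, biases and initial values to multiples of $2^{-2b}/(Cs)$, where $C$ is a large constant. Since $\sigma$ is Lipschitz, induction over the updates shows that an error-free run of the rounded network is a run of the original with errors at most $2^{-b-1}$.

A further error of $2^{-b-1}$ in the last neuron cannot change the output, so the threshold may be rounded as well. The behavior of the FSM is thus determined by $O(s(b+\log s))$ bits.

On the other hand, there are at least $N^N$ distinct behaviors with $N$ states. Let input 0 cycle through the states, let the output be 1 only on leaving state $q_0$, and let input 1 act by an arbitrary map. Strings of zeros reach and identify every state, so different maps give different behaviors. For one of these machines, $s(b+\log s)=\Omega(N\log N)$. With $b=O(\log N)$ this gives $s=\Omega(N)$.

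Q.E.D.
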